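\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\CP}{\mathcal{CP}}
\newcommand{\AM}{\textnormal{\textsc{AMonRev}}}
\newcommand{\Mon}{\textnormal{\textsc{MonRev}}}
\newcommand{\CPRev}{\textnormal{\textsc{CPRev}}}
\newcommand{\NRev}{\mathcal{N}\textnormal{-\textsc{Rev}}}
\newcommand{\fin}{\mathrm{fin}}

\begin{document}

\title{Finite Menus for Allocation-Monotonic Mechanisms: A Tight Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider selling $k$ correlated goods to one additive or unit-demand buyer by mechanisms that are allocation monotonic on the whole nonnegative orthant. We prove that for $k\ge5$ the restriction to finite menus, of any size, lowers the optimal revenue by a worst-case factor of $\Theta(\log k)$, even for distributions with finite support. For $k\le4$ it costs nothing.
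\end{abstract}

\section{Introduction}

A seller offers $k$ goods to one buyer, whose values are drawn from a known, possibly correlated, distribution. With two or more goods, revenue maximization may require that a buyer with higher values pay less \cite{HR15}. Two classes of mechanisms exclude this. In a \emph{monotonic} mechanism higher values never lead to a lower payment, and in an \emph{allocation-monotonic} mechanism they never lead to getting less of any good \cite{BHN}. Hart and Nisan \cite{HN26} show that each class contains an optimal mechanism when the valuation has finite expectation. They obtain it as a limit of mechanisms, in the sense of pointwise convergence of the buyer payoff functions.

This paper asks how much revenue is owed to such infinite objects: can the optimal revenue of a class be approached by mechanisms \emph{of that class} with finite menus? For the class of all mechanisms the answer is yes. Exact optimality may need an infinite menu \cite{DDT13}, but keeping finitely many entries and discounting their prices loses arbitrarily little; see \cite{HN19,BGN17} for quantitative versions.

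A simple example shows why this argument does not settle the question. Selling two goods separately, at a price of $1$ each, is allocation monotonic. Once the option of buying both goods is deleted it no longer is: the valuation $(2,0)$ gets the first good, and the higher valuation $(2,3)$ does not. Here the damage is repaired by adding one entry. We will show that in general no finite repair is possible without a large loss of revenue.

We use the formalization of \cite{HN26}. Allocations belong to a compact set $\Gamma\subset\R^k_+$, and the allocation $g$ is worth $g\cdot x$ to a buyer with valuation $x\in\R^k_+$. We call $\Gamma$ \emph{standard} if it is convex, contains a strictly positive vector, and is comprehensive (i.e., $0\le g'\le g\in\Gamma$ implies $g'\in\Gamma$). The main examples are $[0,1]^k$, for an additive buyer, and $\{g\ge0:\sum_ig_i\le1\}$, for a unit-demand buyer. Given a random valuation $X$, let $\AM_\Gamma(X)$ be the supremum of the revenues of allocation-monotonic mechanisms, and let $\AM^\fin_\Gamma(X)$ be the supremum over those whose menu is finite, with no bound on its size. As in \cite{BHN,HN26}, mechanisms are defined, and must satisfy all requirements, on the whole of $\R^k_+$.\footnote{This matters: if the requirements were imposed only on the support of $X$, a finite support would trivially need only a finite menu.}

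\begin{theorem}\label{th:main}
There are universal constants $C_1,C_2>0$ such that, for every $k\ge5$ and every standard $\Gamma\subset\R^k_+$:
\begin{enumerate}
\item[(i)] there is a random valuation $X$ with finite support for which
\[
\AM_\Gamma(X)>\max\{1.001,\ C_1\log k\}\cdot\AM^\fin_\Gamma(X);
\]
\item[(ii)] every random valuation $X$ satisfies
\[
\AM_\Gamma(X)\le C_2\log k\cdot\AM^\fin_\Gamma(X).
\]
\end{enumerate}
\end{theorem}

The new part is (i); we have not tried to optimize its constants. Part (ii) follows from the closest earlier result, due to Ben Moshe, Hart, and Nisan \cite[Theorem D]{BHN}, who build on \cite{CTT22}: for an additive buyer, allocation-monotonic mechanisms earn at most $O(\log k)$ times the revenue from selling separately. Thus, in the worst case, arbitrarily large finite menus guarantee a fraction of $\AM$ of the same order as $k$ separate prices do.

In the Appendix we show that the same loss is incurred by allocation-monotonic mechanisms with countable menus, and even with menus of Hausdorff dimension less than three. For an additive buyer it is also incurred by the submodular mechanisms of \cite{HR15}, which were known to form a proper subclass \cite[Example 5.2]{BHN}. We show there as well that nothing is lost with at most four goods, or when only monotonicity of payments is required. See Table \ref{tab}.

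\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|c|c|}
\hline
\textbf{Class of mechanisms} & $k\le4$ & $k\ge5$\\ \hline
All (known) & $1$ & $1$\\ \hline
Monotonic & $1$ & $1$\\ \hline
Allocation monotonic & $1$ & $\Theta(\log k)$, and always $>1$\\ \hline
\end{tabular}
\caption{The worst-case ratio between the optimal revenue of a class and its finite-menu revenue, for standard $\Gamma$.}
\label{tab}
\end{table}

The proof has two sides. A finite menu forces the Hessian of the buyer payoff function to be \emph{completely positive}, which yields an inequality between the payoffs of two five-good random valuations. Chaining $\log_5k$ such inequalities bounds the revenue of every finite menu. On the other side we construct a mechanism in which the buyer's values serve as signal-to-noise ratios in an estimation problem, and the probability of getting a good is the fraction of variance that is explained.

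Several ingredients are borrowed. Comparisons of random vectors by cones of Hessians, including the completely positive cone, appear for normal distributions in \cite{AS09}. Our inequality combines the Horn matrix (see \cite{HaN63}) with a one-sided form of \'Asgeirsson's mean value theorem \cite{Asg37}. The five $2\times2$ matrices that we use are the known example whose Gram matrix is not completely positive \cite{FGPRT15}. The derivatives of mutual information come from \cite{GSV05,PV06,PP09}, and placing equal-revenue weights at many scales is a familiar device (see \cite{HN19}).

\section{The Model}

Throughout, $\Gamma$ is standard and $\gamma:=\max_{g\in\Gamma}\|g\|$. We write $|x|:=\sum_ix_i$ for $x\in\R^k_+$, $x\gg0$ when all coordinates are positive, and $\one$ for the all-1 vector. Logarithms are natural, and all functions are Borel measurable.

\subsection{Mechanisms}

A \emph{mechanism} $\mu=(q,s,b)$ has an allocation function $q:\R^k_+\to\Gamma$, a payment function $s:\R^k_+\to\R_+$, and a buyer payoff function $b(x)=q(x)\cdot x-s(x)$. It must be incentive compatible (IC) and individually rational:
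\[
b(x)=\max_{y\in\R^k_+}\,[q(y)\cdot x-s(y)]\ge0.
\]
Taking payments to be nonnegative loses no revenue. The function $b$ is convex and $\gamma$-Lipschitz, $b(0)=0$, and $q(x)$ is a subgradient of $b$ at $x$. Conversely, every convex $b$ with $b(0)=0$, together with a selection of subgradients in $\Gamma$, defines a mechanism (see \cite{HN26}).

The \emph{menu} of $\mu$ is the range of $(q,s)$. The mechanism is \emph{monotonic} if $s$ is nondecreasing, and \emph{allocation monotonic} if $q$ is nondecreasing, in the coordinatewise order. In the latter case $\bar q:=\lim_{t\to\infty}q(t\one)$ belongs to $\Gamma$, and
\begin{equation}\label{eq:top}
q(x)\le\bar q\quad\text{and}\quad b(x)\le\bar q\cdot x\qquad\text{for all }x.
\end{equation}

Two operations will be used. \emph{Rescaling the prices} by $\kappa>0$ gives the mechanism $(q(x/\kappa),\kappa s(x/\kappa),\kappa b(x/\kappa))$. A \emph{change of units} divides each $g_i$, and multiplies each $x_i$, by some $d_i>0$. Both preserve the two kinds of monotonicity and the finiteness of the menu.

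\subsection{Revenue}

The revenue of $\mu$ from a random valuation $X$ is $R(\mu;X):=\E[s(X)]$, and $\NRev(X)$ is its supremum over a class $\mathcal N$. For almost every $t$ the derivative of $b(tx)$ in $t$ is $q(tx)\cdot x$, and so
\begin{equation}\label{eq:ray}
\frac{b(t_2x)}{t_2}-\frac{b(t_1x)}{t_1}=\int_{t_1}^{t_2}\frac{s(tx)}{t^2}\,dt\qquad(0<t_1\le t_2).
\end{equation}
The next result is a form of the usual discounting argument (cf.\ \cite{HN25}).

\begin{proposition}\label{p:cont}
Let $\mathcal N$ be a class of mechanisms that is closed under rescaling of prices.
\begin{enumerate}
\item[(i)] If the buyer payoff function of $\mu$ is a pointwise limit of those of mechanisms $\mu_n\in\mathcal N$, then $R(\mu;X)\le\NRev(X)$ for every $X$.
\item[(ii)] On bounded random valuations, $\NRev$ is continuous with respect to uniform convergence.
\end{enumerate}
\end{proposition}

\begin{proof}
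Fix $\lambda>1$ and put $Db(x):=(b(\lambda x)-\lambda b(x))/(\lambda-1)$. By IC, $s(tx)$ is nondecreasing in $t$, and so (\ref{eq:ray}) gives $0\le s(x)\le Db(x)\le s(\lambda x)$. By Fatou's lemma and rescaling,
\[
R(\mu;X)\le\liminf_n\E[Db_n(X)]\le\liminf_nR(\mu_n;\lambda X)\le\lambda\,\NRev(X).
\]
Letting $\lambda\to1$ proves (i). Next, $Db$ is Lipschitz with constant $2\lambda\gamma/(\lambda-1)$. Hence $\|X-X'\|\le\delta$ implies
\[
\NRev(X)\le\lambda\,\NRev(X')+2\lambda\gamma\delta/(\lambda-1),
\]
and $\lambda=1+\sqrt\delta$ proves (ii).
\end{proof}

\subsection{Buyer Payoff Functions and Finite Menus}

A matrix is \emph{completely positive} if it is a finite sum of matrices $vv^\top$ with $v\ge0$. These matrices form a closed convex cone $\CP$. We call a Lipschitz function $b$ on $\R^k_+$ \emph{completely positive} if $\int b\,\nabla^2\psi\in\CP$ for every smooth $\psi\ge0$ with compact support in the open orthant. For smooth $b$ this says that $\nabla^2b(x)\in\CP$ everywhere.

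Fix such a $\psi$ with integral $1$, and put
\begin{equation}\label{eq:moll}
b_\varepsilon(x):=\int b(x+\varepsilon y)\psi(y)\,dy.
\end{equation}
The functions $b_\varepsilon$ are smooth on a neighborhood of $\R^k_+$, converge uniformly to $b$ as $\varepsilon\to0$, and are completely positive when $b$ is. If $L$ is a rectangular matrix with nonnegative entries, the Hessian of $b_\varepsilon(Lx)$ is $L^\top\nabla^2b_\varepsilon L$. Passing to the limit, we get
\begin{equation}\label{eq:comp}
b\text{ completely positive}\ \Longrightarrow\ x\mapsto b(Lx)\text{ completely positive}.
\end{equation}

\begin{proposition}\label{p:finite}
If $\mu=(q,s,b)$ is allocation monotonic and has a finite menu, then $b$ is completely positive.
\end{proposition}

\begin{proof}
The orthant is divided into finitely many full-dimensional polyhedral cells, in the interior of each of which $q=\nabla b$ is constant. Let $F$ be a common facet of two cells, with allocations $g\ne g'$; it is orthogonal to $g-g'$. Crossing $F$ in a coordinate direction that is not parallel to it shows that $g\ge g'$ or $g'\ge g$. Integration by parts gives
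\[
\int b\,\nabla^2\psi=\sum_F\frac{(g-g')(g-g')^\top}{\|g-g'\|}\int_F\psi,
\]
and every term is in $\CP$.
\end{proof}

Let $\CPRev_\Gamma(X)$ be the supremum of the revenues of allocation-monotonic mechanisms whose $b$ is completely positive. Thus $\AM^\fin_\Gamma\le\CPRev_\Gamma$, and we will prove Theorem \ref{th:main}(i) with the larger quantity $\CPRev_\Gamma$ on the right-hand side.

\section{Proof}

We first find two five-good random valuations that all completely positive functions rank in the same way (Proposition \ref{p:YZ}). From them we build valuations on $5^n$ goods for which the revenue is a sum of $n+1$ terms, and for completely positive functions this sum is at most $1$ (Proposition \ref{p:stairs}). We then construct an allocation-monotonic mechanism for which the sum is of order $n$ (Propositions \ref{p:info} and \ref{p:log}).

For $i=1,\dots,5$ let $\phi_i:=2\pi i/5$, and let $a_\pm:=\sqrt{2(\sqrt5\pm1)}$. Let $P$ and $N$ be the $5\times3$ matrices whose $i$-th rows are, respectively,
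\[
(1,\ a_+\cos2\phi_i,\ a_+\sin2\phi_i)\qquad\text{and}\qquad(0,\ a_-\cos\phi_i,\ a_-\sin\phi_i).
\]
With $U$ and $U'$ independent and uniform on the unit sphere of $\R^3$, put
\[
Y:=\tfrac15\left(\one+\tfrac13PU\right),\qquad Z:=\tfrac15\left(\one+\tfrac13NU'\right).
\]
All rows have norm less than $3$, and so $Y,Z\gg0$. Both have mean $\one/5$.

\begin{proposition}\label{p:YZ}
Every completely positive function $b$ on $\R^5_+$ satisfies $\E[b(Z)]\le\E[b(Y)]$.
\end{proposition}

\begin{proof}
The $(i,j)$ entry of $PP^\top-NN^\top$ is
\[
1+a_+^2\cos2(\phi_i-\phi_j)-a_-^2\cos(\phi_i-\phi_j),
\]
which equals $-5$ when $i-j\equiv\pm1\pmod5$, and $5$ otherwise. Thus $PP^\top-NN^\top=5H$, where $H$ is the Horn matrix. For $v\ge0$ we have
\[
v^\top Hv=(v_1-v_2+v_3-v_4+v_5)^2+4v_2v_5+4v_1(v_4-v_5)\ge0,
\]
since by cyclic symmetry we may take $v_5$ to be the smallest coordinate. Hence $\operatorname{tr}(HM)\ge0$ for all $M\in\CP$.

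By (\ref{eq:moll}) we may assume that $b$ is smooth. For $u,u'\in\R^3$ with $\|u\|+\|u'\|\le1/3$, let $f(u,u'):=b((\one+Pu+Nu')/5)$. Its Laplacians in $u$ and $u'$ satisfy
\[
\Delta_uf-\Delta_{u'}f=\tfrac15\operatorname{tr}(H\nabla^2b)\ge0.
\]
Put $F(r,t):=rt\,\E[f(rU,tU')]$. Spherical means in $\R^3$ satisfy Darboux's equation $\frac{d^2}{dr^2}\big(r\,\E[\varphi(rU)]\big)=r\,\E[\Delta\varphi(rU)]$, and so $F_{rr}-F_{tt}\ge0$. Therefore $(F_r+F_t)(r,\frac13-r)$ is nondecreasing in $r$. Its value at $r=0$ is $\frac13\E[b(Z)]$, and at $r=\frac13$ it is $\frac13\E[b(Y)]$.
\end{proof}

Let now $k=5^n$, index the goods by $w\in\{1,\dots,5\}^n$, and assume until the proof of Theorem \ref{th:main} that
\begin{equation}\label{eq:norm}
[0,1]^k\subseteq\Gamma\subseteq\{g\in\R^k_+:|g|\le k\}.
\end{equation}
Take independent copies $Y^1,\dots,Y^n$ of $Y$ and $Z^1,\dots,Z^n$ of $Z$, and put
\[
W_m:=Y^1\otimes\dots\otimes Y^m\otimes Z^{m+1}\otimes\dots\otimes Z^n\qquad(m=0,\dots,n),
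\]
where $(x^1\otimes\dots\otimes x^n)_w:=\prod_jx^j_{w_j}$. Each $W_m$ has mean $\one/k$.

A \emph{schedule} is a sequence of random variables $T_{-1}\le T_0\le\dots\le T_n$, with values in a compact subset of $(0,\infty)$, such that $T_{-1}$ and $T_0$ are constants and each other $T_m$ is a function of $Y^1,\dots,Y^m$. For a mechanism with buyer payoff function $b$, put
\[
\Pi_m(b):=\E\left[\frac{b(T_mW_m)}{T_m}-\frac{b(T_{m-1}W_m)}{T_{m-1}}\right],\qquad\Pi(b):=\sum_{m=0}^n\Pi_m(b).
\]
All the terms are nonnegative, by (\ref{eq:ray}).

\begin{proposition}\label{p:stairs}
Suppose that $\Pi(b^*)>r>0$ for some schedule and some allocation-monotonic mechanism with buyer payoff function $b^*$. Then there is a random valuation $X$ with finite support such that
\[
\AM_\Gamma(X)>r\cdot\CPRev_\Gamma(X).
\]
\end{proposition}

\begin{proof}
Define a measure $\nu$ on $\R^k_+$ by
\[
\int\varphi\,d\nu:=\sum_{m=0}^n\E\left[\int_{T_{m-1}}^{T_m}\frac{\varphi(tW_m)}{t^2}\,dt\right].
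\]
It is finite and has bounded support. By (\ref{eq:ray}), $\int s\,d\nu=\Pi(b)$ for every mechanism; in particular $\nu\ne0$. Let $X$ have distribution $a\nu$, where $a$ is the normalizing constant. Then $\AM_\Gamma(X)>ar$.

Now take an allocation-monotonic mechanism whose $b$ is completely positive. Fix $m\ge1$, and condition on all the copies except $Y^m$ and $Z^m$. Then $T_{m-1}$ is fixed, and $T_{m-1}W_{m-1}$ and $T_{m-1}W_m$ are the images of $Z^m$ and $Y^m$ under one and the same nonnegative matrix. By (\ref{eq:comp}) and Proposition \ref{p:YZ},
\[
\E\left[\frac{b(T_{m-1}W_{m-1})}{T_{m-1}}\right]\le\E\left[\frac{b(T_{m-1}W_m)}{T_{m-1}}\right].
\]
Hence $\Pi(b)$ is bounded by a telescoping sum, and (\ref{eq:top}) and (\ref{eq:norm}) give
\[
\Pi(b)\le\E[b(T_nW_n)/T_n]\le\bar q\cdot\E[W_n]=|\bar q|/k\le1.
\]
Thus $\CPRev_\Gamma(X)\le a$. By Proposition \ref{p:cont}(ii), the resulting strict inequality survives the rounding of $X$ to a fine enough grid.
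\end{proof}

We turn to the mechanisms. Consider the matrices
\[
A_i:=\frac12\begin{pmatrix}1+\cos\phi_i&\sin\phi_i\\ \sin\phi_i&1-\cos\phi_i\end{pmatrix},\qquad A(x):=\sum_{i=1}^5x_iA_i.
\]
Each $A_i$ is positive semidefinite with trace $1$. The orthogonality of the characters of the cyclic group of order five gives:
\begin{itemize}
\item $|Y|=\eta$ and $A(Y)=\eta I/2$, where $\eta:=1+U_1/3$ is uniform on $[2/3,4/3]$;
\item $|Z|=1$, and the eigenvalues of $2A(Z)$ are $1\pm\frac{a_-}{6}\|(U'_2,U'_3)\|$.
\end{itemize}
Let $\zeta$ be one of these two eigenvalues, chosen by a fair coin. Both $\eta$ and $\zeta$ are symmetric around $1$, and
\[
\E[(\eta-1)^{2l}]=\frac{9^{-l}}{2l+1},\qquad\E[(\zeta-1)^2]=\frac{\sqrt5-1}{27}>\frac1{27}=\E[(\eta-1)^2].
\]
So, although $Y$ is the more dispersed valuation in the sense of Proposition \ref{p:YZ}, the spectrum of $A(Z)$ has the larger variance. Expanding in power series around $1$, where the odd moments vanish, we obtain
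\begin{align}
\E[\log(1+\eta)]-\E[\log(1+\zeta)]&=\sum_{l\ge1}\frac{\E[(\zeta-1)^{2l}]-\E[(\eta-1)^{2l}]}{2l\cdot4^l}\notag\\
&\ge\frac{\sqrt5-2}{216}-\frac1{25200}>0.001.\label{eq:num1}
\end{align}
Similarly, the coefficient of $(t-1)^{2l}$ in $t\log t$ is $1/(2l(2l-1))$, and so
\begin{equation}\label{eq:num2}
\E[\eta\log\eta]\le\frac1{54}+\frac1{4320}<\log1.02<\frac{\sqrt5-1}{54}\le\E[\zeta\log\zeta].
\end{equation}

For five goods, a payoff function of the form $|x|$ minus a log-determinant will suffice. For the logarithmic bound we need to subtract $n$ log-determinants at once, and simply adding them would make the allocations negative. The next result gets around this.

\begin{proposition}\label{p:info}
For each $j=1,\dots,n$, let $p_j>0$ be rational, let $(A^j_w)_w$ be real positive semidefinite $d_j\times d_j$ matrices with trace $1$, and put
\[
c_j(x):=p_j\log\det\Big(I+\frac1{p_j}\sum_wx_wA^j_w\Big).
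\]
Then there is an allocation-monotonic mechanism, with allocations in $[0,1]^k$, whose buyer payoff function is $b(x)=|x|-c(x)$, where
\[
\frac14\max_jc_j(x)\le c(x)\le2\sum_jc_j(x)\qquad\text{for all }x\in\R^k_+.
\]
\end{proposition}

\begin{proof}
We use the following formulas. Let $\theta$ be a random vector with finite moments of all orders, let $\lambda\gg0$, and let $O_i=\sqrt{\lambda_i}\,\theta_i+\xi_i$, where $\xi$ is an independent standard normal vector. Write $\mathcal I$ for mutual information and $\Sigma$ for the conditional covariance matrix of $\theta$ given $O$. Then
\begin{equation}\label{eq:immse}
2\,\frac{\partial\,\mathcal I(\theta;O)}{\partial\lambda_i}=\E[\Sigma_{ii}],\qquad2\,\frac{\partial^2\mathcal I(\theta;O)}{\partial\lambda_i\,\partial\lambda_l}=-\E[\Sigma_{il}^2].
\end{equation}
The first formula is from \cite{GSV05,PV06}. The second follows from it and \cite[Theorem 2]{PP09}, applied to a diagonal channel matrix. The matrix $(\Sigma_{il}^2)$ has nonnegative entries, and it is positive semidefinite by the Schur product theorem. Thus $\mathcal I(\theta;O)$ is concave in $\lambda$, with a nonincreasing gradient.

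\emph{Construction.} Multiplying all the $p_j$ by $\kappa$ turns $c_j(x)$ into $\kappa c_j(x/\kappa)$. Since prices can be rescaled, we may assume that the $p_j$ are integers, as large as we wish. Let $G=(G_1,\dots,G_n)$ be independent matrices, where $G_j$ is $p_j\times d_j$ with independent $N(0,1/p_j)$ entries. Viewing matrices as Euclidean vectors, put
\[
\theta^j_w:=G_j(A^j_w)^{1/2},\qquad\theta_w:=\theta^1_w\otimes\dots\otimes\theta^n_w.
\]
Then $\E\|\theta^j_w\|^2=\E\|\theta_w\|^2=1$. For $x\gg0$ let $O_w:=\sqrt{x_w}\,\theta_w+\xi_w$, with independent standard normal vectors $\xi_w$, and define
\[
c(x):=2\,\mathcal I(\theta;O)=2\,\mathcal I(G;O).
\]
By (\ref{eq:immse}), $c$ is concave, and
\[
\partial_wc(x)=\E\big\|\theta_w-\E[\theta_w\mid O]\big\|^2\in[0,1]
\]
is nonincreasing in $x$. Extend $c$ to $\R^k_+$ by continuity; the bounds below give $c(0)=0$. Then $b(x)=|x|-c(x)$ is convex, and $q(x):=\lim_{\delta\downarrow0}\nabla b(x+\delta\one)$ is a nondecreasing selection of subgradients in $[0,1]^k$. It remains to prove the two bounds for $x\gg0$.

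\emph{Upper bound.} Let $O^j_w:=\sqrt{x_w}\,\theta^j_w+\xi^j_w$, with fresh independent noise, and let $O':=(O^1,\dots,O^n)$. The pairs $(G_j,O^j)$ are independent. The formula for the mutual information of jointly normal vectors, applied to each row of $G_j$, gives $2\,\mathcal I(G_j;O^j)=c_j(x)$. Put
\[
\hat\theta_w:=\E[\theta_w\mid O']=\bigotimes_j\E[\theta^j_w\mid O^j].
\]
By (\ref{eq:immse}), the $j$-th factor has expected squared norm $1-\partial_wc_j(x)$, and so
\[
\E\|\theta_w-\hat\theta_w\|^2=1-\prod_j\big(1-\partial_wc_j(x)\big)\le\sum_j\partial_wc_j(x).
\]
Now $\mathcal I(G;O\mid O')$ is at most the expected relative entropy of the law of $O$ given $G$ with respect to any law that depends only on $O'$. Take the normal law with means $\sqrt{x_w}\,\hat\theta_w$ and identity covariance. This yields
\[
2\,\mathcal I(G;O\mid O')\le\sum_wx_w\E\|\theta_w-\hat\theta_w\|^2\le\sum_jx\cdot\nabla c_j(x)\le\sum_jc_j(x),
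\]
where the last step uses the concavity of $c_j$ and $c_j(0)=0$. By the chain rule, $c(x)\le2\,\mathcal I(G;O')+2\,\mathcal I(G;O\mid O')\le2\sum_jc_j(x)$.

\emph{Lower bound.} Fix $j$, let $G_{-j}$ be the other matrices, and put $\sigma_w:=\prod_{i\ne j}\|\theta^i_w\|^2$. Given $G_{-j}$, the vector $\theta_w$ is the image of $\sqrt{\sigma_w}\,\theta^j_w$ under a known linear isometry, and the component of $O_w$ orthogonal to the range of this isometry is pure noise. Hence
\[
c(x)\ge2\,\mathcal I(G_j;O\mid G_{-j})=\E\big[c_j\big((\sigma_wx_w)_w\big)\big].
\]
Each $\|\theta^i_w\|^2$ is an average of $p_i$ i.i.d.\ variables with mean $1$. So, when the $p_i$ are large enough, the probability that $\sigma_w\ge1/2$ for all $w$ is at least $1/2$. Since $c_j$ is nonnegative, nondecreasing, and concave, we get $c(x)\ge\frac12c_j(x/2)\ge\frac14c_j(x)$.
\end{proof}

\begin{proposition}\label{p:log}
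There is an integer $B\ge1$ such that for every $n$ there are a schedule and an allocation-monotonic mechanism with $\Pi(b)\ge\lfloor n/B\rfloor/32$.
\end{proposition}

\begin{proof}
Let $\rho:=1.02$. The quantities
\[
\lambda_Y:=\rho^{-\alpha}\,\E[\eta^{1+\alpha}],\qquad\lambda_Z:=\rho^{\alpha}\,\E[\zeta^{1-\alpha}]
\]
equal $1$ at $\alpha=0$, and have negative derivatives there by (\ref{eq:num2}). Fix $\alpha\in(0,1/2]$ for which both are less than $1$. Apply Proposition \ref{p:info} with
\[
p_j:=(\rho/2)^j,\qquad A^j_w:=A_{w_1}\otimes\dots\otimes A_{w_j}.
\]

Let $\eta_i:=|Y^i|$ and $L_m:=|W_m|=\eta_1\cdots\eta_m$, so that $\E[L_m]=1$. Condition on $\mathcal Y:=(Y^1,\dots,Y^n)$, and consider $x=tW_m$, where $m\ge1$ and $t>0$ may depend on $\mathcal Y$. Put $\tau:=|x|=tL_m$. If $j\le m$, then $\sum_wx_wA^j_w=\tau2^{-j}I$. If $j>m$, then a uniformly chosen eigenvalue of this $2^j\times2^j$ matrix is distributed as $\tau2^{-j}\zeta_{m+1}\cdots\zeta_j$, where the $\zeta_i$ are independent copies of $\zeta$. In both cases,
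\begin{equation}\label{eq:cj}
\E[c_j(tW_m)\mid\mathcal Y]=\rho^j\,\E\Big[\log\Big(1+\tau\rho^{-j}\prod_{m<i\le j}\zeta_i\Big)\,\Big|\,\mathcal Y\Big].
\end{equation}
Taking $j=m$, and using $\log(1+u)\ge u/2$ on $[0,1]$, gives
\begin{equation}\label{eq:low}
\E[c(tW_m)/t\mid\mathcal Y]\ge L_m/8\qquad\text{when }tL_m\le\rho^m.
\end{equation}
Summing (\ref{eq:cj}) over $j$, and using $\log(1+u)\le2u^{1-\alpha}$, gives
\[
\E[c(tW_m)\mid\mathcal Y]\le4\tau\Big(\frac{\rho^m}{\tau}\Big)^{\alpha}\Big(\sum_{l\ge0}\rho^{-\alpha l}+\sum_{l\ge1}\lambda_Z^l\Big).
\]
Both series converge, and so there is a constant $K\ge1$, independent of $m$ and $n$, such that
\begin{equation}\label{eq:high}
\E[c(tW_m)/t\mid\mathcal Y]\le L_m/16\qquad\text{when }tL_m\ge K\rho^m.
\end{equation}

Choose $B$ so that $K^\alpha\sum_{l\ge1}\lambda_Y^{lB}\le1/4$, and define the schedule by $T_{-1}:=K$ and
\[
T_m:=\max\{K\rho^i/L_i:\ 0\le i\le m,\ i\text{ a multiple of }B\}.
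\]
Let $m\le n$ be a positive multiple of $B$. Then $T_mL_m\ge K\rho^m$, and so (\ref{eq:high}) applies to $t=T_m$. Inequality (\ref{eq:low}) applies to $t=T_{m-1}$, except on the event $E$ that $K\rho^{-lB}L_m/L_{m-lB}>1$ for some $1\le l\le m/B$. By independence,
\[
\E[L_m1_E]\le\sum_{l=1}^{m/B}\E\left[L_m\Big(\frac{K\rho^{-lB}L_m}{L_{m-lB}}\Big)^{\alpha}\right]=K^\alpha\sum_{l=1}^{m/B}\lambda_Y^{lB}\le\frac14.
\]
The linear part of $b$ cancels in $\Pi_m(b)$, and therefore
\[
\Pi_m(b)=\E\left[\frac{c(T_{m-1}W_m)}{T_{m-1}}-\frac{c(T_mW_m)}{T_m}\right]\ge\frac18\cdot\frac34-\frac1{16}=\frac1{32}.
\]
There are $\lfloor n/B\rfloor$ such $m$, and the other terms are nonnegative.
\end{proof}

We can now put the pieces together.

\medskip

\begin{proof}[Proof of Theorem \ref{th:main}]
(i) Take $n\ge1$ with $5^n\le k$, and give the value $0$ to all but the first $5^n$ goods. The projection of $\Gamma$ on these goods is standard. Mechanisms for them extend to $k$ goods by allocating none of the others, and mechanisms for $k$ goods restrict to them. Both operations preserve revenue, allocation monotonicity, and, by (\ref{eq:comp}), complete positivity. We may thus work with $5^n$ goods. Change units so that $\prod_wg_w$ is maximized over $\Gamma$ at $g=\one$. Comprehensiveness and the first-order condition then give (\ref{eq:norm}).

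First take $n=1$, and let
\[
b(x):=|x|-\tfrac12\log\det(I+2A(x)),\qquad q_i(x):=1-\operatorname{tr}\big[A_i(I+2A(x))^{-1}\big].
\]
The function $b$ is convex, and $q=\nabla b$ takes values in $[0,1]^5$. Matrix inversion reverses the positive semidefinite order, and so $q$ is nondecreasing. Use the schedule $(T_{-1},T_0,T_1)=(\delta,1,1/\delta)$. As $\delta\to0$ we have $\E[b(\delta Z)]/\delta\to0$, because $q(0)=0$, and $\delta\,\E[b(Y/\delta)]\to\E[\eta]=1$. Hence, by (\ref{eq:num1}),
\[
\Pi(b)\to1+\E[b(Z)]-\E[b(Y)]=1+\E[\log(1+\eta)]-\E[\log(1+\zeta)]>1.001,
\]
and Proposition \ref{p:stairs} gives the ratio $1.001$.

Next take $n=\lfloor\log_5k\rfloor$. If $n\ge B$, Propositions \ref{p:stairs} and \ref{p:log} give the ratio $\lfloor n/B\rfloor/33$. For a suitable universal $C_1>0$, the larger of $1.001$ and $\lfloor n/B\rfloor/33$ is at least $C_1\log k$. We have thus found an $X$ with finite support such that
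\begin{equation}\label{eq:final}
\AM_\Gamma(X)>\max\{1.001,\ C_1\log k\}\cdot\CPRev_\Gamma(X),
\end{equation}
and Proposition \ref{p:finite} completes the argument.

(ii) Let $\mu$ be allocation monotonic, take $g^0\gg0$ in $\Gamma$, and put $g:=(\bar q+g^0)/2\in\Gamma$. By (\ref{eq:top}), halving the allocations and payments of $\mu$ gives an allocation-monotonic mechanism with allocations in the box $[0,g]\subseteq\Gamma$. After a change of units this box is the unit cube. By \cite[Theorem D]{BHN}, as stated in the Introduction, $R(\mu;X)/2$ is at most $O(\log k)$ times the revenue from selling the quantities $g_i$ separately. Selling separately is allocation monotonic and has at most $2^k$ menu entries.
\end{proof}

\appendix

\section{Appendix: The Extent of the Loss}

We first show that the loss persists for some larger classes of mechanisms, and then give two cases in which it disappears.

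\subsection{Low-Dimensional Menus and Submodular Mechanisms}

By (\ref{eq:final}), Theorem \ref{th:main}(i) holds, with the same $X$, for the following mechanisms in place of those with finite menus. They include all allocation-monotonic mechanisms with countable menus.

\begin{proposition}
If $\mu=(q,s,b)$ is allocation monotonic and the range of $q$ has zero three-dimensional Hausdorff measure, then $b$ is completely positive.
\end{proposition}

\begin{proof}
On the open orthant, $q=\nabla b$ almost everywhere and has locally bounded variation. Its derivative is a matrix-valued measure, whose density with respect to its total variation is positive semidefinite with nonnegative entries. Such a matrix is in $\CP$ if its rank is at most $2$: it is then the Gram matrix of planar vectors with pairwise angles of at most $\pi/2$, and these can be rotated into the nonnegative quadrant. So it suffices to bound the rank.

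The singular part of the derivative of a function of bounded variation has a density of rank one \cite{Alb93}. Suppose that the absolutely continuous part has rank at least $3$ on a set of positive Lebesgue measure. Then some fixed principal $3\times3$ minor is nonzero on a set $E$ of positive measure. Locally, a function of bounded variation and the density of its derivative agree with a $C^1$ function and its derivative outside a set of arbitrarily small measure \cite[Section 6.6]{EG92}. Shrinking $E$, we may assume that it is compact and that this agreement holds on it. By Fubini's theorem, some slice of $E$ in the three coordinates of the minor has positive volume. By the inverse function theorem, the same three coordinates of $q$ map this slice onto a set of positive volume, a contradiction.
\end{proof}

For $\Gamma=[0,1]^k$, a mechanism is \emph{submodular} if the buyer chooses optimally from a submodular price function $p:[0,1]^k\to[0,\infty]$ (see \cite{HR15,BHN}). Theorem \ref{th:main}(i) applies to these mechanisms too:

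\begin{proposition}
If $\Gamma=[0,1]^k$ and $\mu$ is submodular, then $R(\mu;X)\le\AM^\fin_\Gamma(X)$ for every $X$.
\end{proposition}

\begin{proof}
Let $x^1=0,x^2,\dots$ be dense in $\R^k_+$. The lattice generated by $q(x^1),\dots,q(x^n)$ is finite, and $p$ is finite on it by submodularity. Offer this lattice at the prices $p$. By Topkis's theorem \cite{Top78}, the largest optimal allocation exists and is nondecreasing in the valuation. The resulting payoff functions are $\gamma$-Lipschitz and agree with $b$ at $x^1,\dots,x^n$, and so they converge pointwise to $b$. Apply Proposition \ref{p:cont}(i).
\end{proof}

\subsection{At Most Four Goods}

The condition $k\ge5$ in Theorem \ref{th:main}(i) cannot be weakened.

\begin{theorem}
If $k\le4$ and $\Gamma$ is standard, then $\AM^\fin_\Gamma(X)=\AM_\Gamma(X)$ for every random valuation $X$.
\end{theorem}

We use the theorem of Maxfield and Minc \cite{MM62}: a positive semidefinite matrix of order at most $4$ with nonnegative entries is completely positive. The lattice argument in step (iii) is the usual one for submodular quadratic forms (cf.\ \cite{Top78,Mur03}).

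\medskip

\begin{proof}
Let $\mu=(q,s,b)$ be allocation monotonic. By Proposition \ref{p:cont}(i) it suffices to approximate $b$, uniformly on bounded sets, by payoff functions of allocation-monotonic mechanisms with finite menus.

(i) \emph{Smoothing.} The function $b_\varepsilon$ of (\ref{eq:moll}) is convex with a nondecreasing gradient, and so its Hessian is in $\CP$. Choose finitely many $v_l\gg0$ such that the $v_lv_l^\top$ span the symmetric matrices and $v:=\sum_lv_l$ satisfies $2v\in\Gamma$. Let $f$ be the function
\[
(1-\varepsilon)b_\varepsilon(x)+\varepsilon\sum_l\log(1+e^{v_l\cdot x})
\]
minus its value at $0$, and let $\bar g:=(1-\varepsilon)\bar q+2\varepsilon v\in\Gamma$. On $\R^k_+$ the Hessian of $f$ is in the interior of $\CP$, and $\varepsilon v/2\le\nabla f\le\bar g-\varepsilon v$. As $\varepsilon\to0$, $f$ tends to $b$ uniformly on bounded sets, and so it suffices to approximate $f$ for a fixed $\varepsilon$. Fix a large price $p$, and then a cube $Q=[0,d]^k$ outside of which $\varepsilon v\cdot x/2>p$. Let $Q'$ be a compact convex neighborhood of $Q$ on which $\nabla^2f$ is still in the interior of $\CP$.

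(ii) \emph{Factoring the Hessian.} By compactness, $\nabla^2f(Q')$ lies in the interior of a cone generated by finitely many matrices $y_ly_l^\top$, $l=1,\dots,J$, with $y_l\gg0$. Let $V$ be the $J\times k$ matrix with rows $y_l$; it has rank $k$. The linear map $a\mapsto V^\top\operatorname{diag}(a)V$ takes the open orthant onto the interior of this cone. Gluing local affine right inverses by a partition of unity gives a smooth right inverse $a(\cdot)\gg0$. For a small enough $\sigma>0$, the matrix
\[
M(x):=\operatorname{diag}\Big(a\big(\nabla^2f(x)+\sigma V^\top\one\one^\top V\big)\Big)-\sigma\one\one^\top
\]
is smooth and positive definite on $Q'$, and $V^\top M(x)$ has positive entries. Moreover, $V^\top M(x)V=\nabla^2f(x)$, and the off-diagonal entries of $M(x)$ equal $-\sigma$.

(iii) \emph{The entries.} Let $V^+$ be a left inverse of $V$, and let $h>0$ be small. For $z\in h\mathbb Z^J$ put $u:=V^+z$ and $r:=z-Vu$. For each of the finitely many $z$ with $u\in Q'$ and $\|r\|\le\sqrt h$, define the affine function
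\[
\ell_z(x):=f(u)+\nabla f(u)\cdot(x-u)+r^\top M(u)V(x-u)-\tfrac12r^\top M(u)r.
\]
Let $x\in Q$. Since $z-Vx=r-V(x-u)$ and $u-x=V^+(z-Vx)$, Taylor's formula gives
\begin{align}
f(x)-\ell_z(x)&=\tfrac12(z-Vx)^\top M(x)(z-Vx)+O(\|z-Vx\|^3),\label{eq:val}\\
\nabla\ell_z&=\nabla f(x)+V^\top M(x)(z-Vx)+O(\|z-Vx\|^2),\label{eq:slope}
\end{align}
with constants that do not depend on $x$, $z$, or $h$.

For small $h$, the function $\ell_z$ is defined for all lattice points within $O(h)$ of $Vx$. So any $z$ that maximizes $\ell_z(x)$ has $f(x)-\ell_z(x)\le O(h^2)$. By the strong convexity of $f$ on $Q'$, this difference is at least $\kappa\|x-u\|^2-O(\sqrt h)\|x-u\|$ for some constant $\kappa>0$. Hence $\|x-u\|$ and $\|z-Vx\|$ are $O(\sqrt h)$, and then (\ref{eq:val}) improves this to $\|z-Vx\|=O(h)$. In particular, $\max_z\ell_z=f+O(h^2)$ on $Q$.

Let $z\ne z'$ be two maximizers at $x$, and suppose that they are incomparable. Replacing them by their coordinatewise maximum $z\vee z'$ and minimum $z\wedge z'$ lowers the sum of the two quadratic terms in (\ref{eq:val}) by
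\[
\sigma\,|z-z\wedge z'|\,|z'-z\wedge z'|\ge\sigma h^2.
\]
The errors are $O(h^3)$, so this contradicts maximality. Thus, say, $z\le z'$, and (\ref{eq:slope}) gives $\nabla\ell_{z'}-\nabla\ell_z=V^\top M(x)(z'-z)+O(h^2)\gg0$.

(iv) \emph{The menu.} Keep those $\ell_z$ that are maximal somewhere in $Q$, and subtract from all of them the constant $\max_z\ell_z(0)=O(h^2)$. Offer the allocations $\nabla\ell_z$, which lie in $[0,\bar g-\varepsilon v/2]\subseteq\Gamma$ for small $h$, at the prices $-\ell_z(0)\ge0$. One of these prices is $0$. Offer also $\bar g$ at the price $p$. Outside $Q$ this last entry is the only optimal one, and so at every $x\in\R^k_+$ the optimal allocations form a chain. Let $\tilde q(x)$ be the largest of them.

For any direction $y\gg0$ and small $t>0$, the allocation $\tilde q(x+ty)$ equals $\tilde q(x)$, and $\tilde q(x-ty)$, when defined, is optimal at $x$ and hence at most $\tilde q(x)$. So $\tilde q$ is nondecreasing along strictly positive directions. If $x\le x'$, it follows that $\tilde q(x)\le\tilde q(x'+t\one)=\tilde q(x')$ for small $t>0$. The mechanism is thus allocation monotonic. Its payoff function is $f+O(h^2)$ on $\{x:\bar g\cdot x\le p\}$, and $p$ was arbitrary.
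\end{proof}

\subsection{Monotonic Mechanisms}

Define $\Mon_\Gamma$ and $\Mon^\fin_\Gamma$ as before, with monotonic mechanisms in place of allocation-monotonic ones. Here the number of goods plays no role.

\begin{theorem}
For every $k$ and every standard $\Gamma$, we have $\Mon^\fin_\Gamma(X)=\Mon_\Gamma(X)$ for every random valuation $X$.
\end{theorem}

\begin{proof}
Let $\mu=(q,s,b)$ be monotonic. For $t\ge0$ put
\[
h_t(x):=\inf_{\lambda>0}\frac{b(\lambda x)+t}{\lambda}.
\]
This function is positively homogeneous in $x$ and nondecreasing in $t$. It is convex in $x$, because the expression being minimized is jointly convex in $(x,1/\lambda)$. It inherits from $b$ the inequality $h_t(y)-h_t(x)\le\max_{g\in\Gamma}g\cdot(y-x)$, and so its gradients in the open orthant belong to $\Gamma$. Also, $h_t(x)-t\le b(x)$, with equality at $t=s(x)$ by IC. Therefore
\begin{equation}\label{eq:round}
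b(x)-\delta\le\max_{0\le j\le m}\,[h_{j\delta}(x)-j\delta]\le b(x)\qquad\text{when }s(x)\le m\delta.
\end{equation}
By (\ref{eq:ray}),
\[
\frac{b(\lambda x)+t}{\lambda}=h_0(x)+\int_0^\lambda\frac{s(\tau x)}{\tau^2}\,d\tau+\int_\lambda^\infty\frac{t}{\tau^2}\,d\tau.
\]
Since $s(\tau x)$ is nondecreasing in $\tau$, minimizing over $\lambda$ gives
\[
h_t(x)=h_0(x)+\int_0^\infty\frac{\min\{s(\tau x),t\}}{\tau^2}\,d\tau.
\]
The monotonicity of $s$ now shows that $h_{t'}-h_t$ is nondecreasing in $x$ whenever $t'>t$.

Fix $\delta\in(0,1)$, $m:=\lceil\delta^{-2}\rceil$, and $g^0\gg0$ in $\Gamma$. Let $S$ be a random $k\times k$ matrix with a density, supported on a compact set of matrices that have positive entries and are within $\delta$ of the identity. For $j=0,\dots,m$ put
\[
f_j(x):=(1-\delta)\,\E[h_{j\delta}(Sx)]+\delta\,\frac{j+1}{m+2}\,g^0\cdot x.
\]
These functions are convex and positively homogeneous on an open convex cone containing $\R^k_+\setminus\{0\}$. They are continuously differentiable there, because $Sx$ has a density. The vectors $\frac{j+1}{m+2}g^0$ are interior to $\Gamma$, and so $\nabla f_j\in\Gamma$ if the support of $S$ is close enough to the identity. Moreover,
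\begin{equation}\label{eq:strict}
\nabla f_{j+1}-\nabla f_j\ge\frac{\delta}{m+2}\,g^0\gg0.
\end{equation}

Take a finite net $F$ of the simplex $\{x\ge0:|x|=1\}$, and put $\hat f_j(x):=\max_{u\in F}\nabla f_j(u)\cdot x$. As the net becomes finer, $\hat f_j\to f_j$ uniformly on the simplex. The maximizing vectors $\nabla f_j(u)$ also converge to $\nabla f_j(x)$, uniformly in $x$. Indeed, along any convergent sequence of points $x$, each of their limit points is a subgradient of $f_j$ at the limit, and hence equals the gradient there. So, by (\ref{eq:strict}) and homogeneity, every $\hat f_{j+1}-\hat f_j$ is nondecreasing on $\R^k_+$ when the net is fine enough.

Offer the finite menu $\{(\nabla f_j(u),j\delta):u\in F,\ 0\le j\le m\}$, breaking ties toward the higher price. If a price is at least as good as a lower one at $x$, it remains so at every $x'\ge x$, and so the mechanism is monotonic. Its payoff function is $\max_j[\hat f_j-j\delta]$. By (\ref{eq:round}) this converges pointwise to $b$ as $\delta\to0$ and the nets become finer. Apply Proposition \ref{p:cont}(i).
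\end{proof}

\begin{thebibliography}{FGPRT15}

\bibitem[Alb93]{Alb93} G. Alberti. Rank one property for derivatives of functions with bounded variation. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 123, 1993.

\bibitem[AS09]{AS09} A. Arlotto and M. Scarsini. Hessian orders and multinormal distributions. \emph{J. Multivariate Anal.}, 100, 2009.

\bibitem[Asg37]{Asg37} L. \'Asgeirsson. \"Uber eine Mittelwertseigenschaft von L\"osungen homogener linearer partieller Differentialgleichungen 2.\ Ordnung mit konstanten Koeffizienten. \emph{Math. Ann.}, 113, 1937.

\bibitem[BGN17]{BGN17} M. Babaioff, Y. A. Gonczarowski, and N. Nisan. The menu-size complexity of revenue approximation. In \emph{STOC}, 2017.

\bibitem[BHN24]{BHN} R. Ben Moshe, S. Hart, and N. Nisan. Monotonic mechanisms for selling multiple goods. arXiv:2210.17150, version of June 2024.

\bibitem[CTT22]{CTT22} S. Chawla, Y. Teng, and C. Tzamos. Buy-many mechanisms are not much better than item pricing. \emph{Games Econom. Behav.}, 134, 2022.

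\bibitem[DDT13]{DDT13} C. Daskalakis, A. Deckelbaum, and C. Tzamos. Mechanism design via optimal transport. In \emph{ACM EC}, 2013.

\bibitem[EG92]{EG92} L. C. Evans and R. F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

\bibitem[FGPRT15]{FGPRT15} H. Fawzi, J. Gouveia, P. A. Parrilo, R. Z. Robinson, and R. R. Thomas. Positive semidefinite rank. \emph{Math. Program.}, 153, 2015.

\bibitem[GSV05]{GSV05} D. Guo, S. Shamai, and S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem[HaN63]{HaN63} M. Hall and M. Newman. Copositive and completely positive quadratic forms. \emph{Proc. Cambridge Philos. Soc.}, 59, 1963.

\bibitem[HN19]{HN19} S. Hart and N. Nisan. Selling multiple correlated goods: Revenue maximization and menu-size complexity. \emph{J. Econom. Theory}, 183, 2019.

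\bibitem[HN25]{HN25} S. Hart and N. Nisan. The root of revenue continuity. arXiv:2507.15735, 2025.

\bibitem[HN26]{HN26} S. Hart and N. Nisan. Existence of optimal mechanisms for selling multiple goods: An elementary proof. arXiv:2601.01607, 2026.

\bibitem[HR15]{HR15} S. Hart and P. J. Reny. Maximal revenue with multiple goods: Nonmonotonicity and other observations. \emph{Theoretical Economics}, 10, 2015.

\bibitem[MM62]{MM62} J. E. Maxfield and H. Minc. On the matrix equation $X'X=A$. \emph{Proc. Edinburgh Math. Soc.}, 13, 1962.

\bibitem[Mur03]{Mur03} K. Murota. \emph{Discrete Convex Analysis}. SIAM, 2003.

\bibitem[PP09]{PP09} M. Payar\'o and D. P. Palomar. Hessian and concavity of mutual information, differential entropy, and entropy power in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 55, 2009. Numbering as in arXiv:0903.1945.

\bibitem[PV06]{PV06} D. P. Palomar and S. Verd\'u. Gradient of mutual information in linear vector Gaussian channels. \emph{IEEE Trans. Inform. Theory}, 52, 2006.

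\bibitem[Top78]{Top78} D. M. Topkis. Minimizing a submodular function on a lattice. \emph{Oper. Res.}, 26, 1978.

\end{thebibliography}

\end{document}
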